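# Minimax estimation following aggregated association tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $m$ effects is often estimated only after an aggregate test of the group is rejected at a small level $t_1$. We ask when this selection can leave the minimax estimation error unchanged. We assume normal estimates with known covariance, measure error by the squared Mahalanobis distance, and evaluate risk conditionally on selection by a quadratic test. For tests of rank at least three, an explicit estimator has conditional risk at most $m$, the minimax risk without selection, whenever the critical value is at most four times the null harmonic mean of the test statistic. For every quadratic test with $t_1\le 1/2$, the minimax risk is exactly $m$ if $\log(1/t_1)$ is below a universal multiple of an effective dimension, and exceeds $m$ by order $\log(1/t_1)$ above another such multiple. For Wald's test, with $m\to\infty$ and $\log(1/t_1)$ proportional to $m$, we find the sharp threshold and the limiting minimax risk. We also show that following Wald's test the conditional maximum likelihood estimator always retains more than a fraction $(m-1)/(m+1)$ of the naive estimate.

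## 1 Introduction

In genetic association studies, the variants in a gene are commonly tested together, and their effects are estimated only if the gene is significant. The estimates of a selected gene are inflated, and the inflation grows as the test becomes more stringent. Pooling also has a favourable consequence: it leaves us with many effects to estimate at once, which is the setting in which shrinkage reduces risk (James and Stein, 1961). In this work we ask whether the gain from shrinkage can cover the entire cost of selection, at every value of the parameter.

Heller, Meir and Chatterjee (2019), henceforth HMC, developed inference conditional on rejection of an aggregate test. For point estimation they proposed the conditional maximum likelihood estimator (MLE), proved its consistency, and reduced it to a scalar shrinkage factor for Wald's test. In their simulations its advantage over the naive estimator had disappeared by $m=20$. This leaves open whether any estimator can do much better for groups of that size.

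Conditional point estimation has also been studied by Reid et al. (2017), Meir and Drton (2017) and, following an $F$-test, McGough et al. (2025). Routtenberg and Tong (2016) give Cramér–Rao bounds after selection, and Panigrahi and Taylor (2023) bound the error of the conditional MLE under randomized selection. Sackrowitz and Samuel-Cahn (1986) and Hwang (1993) treat the mean of a selected population from the minimax and empirical Bayes viewpoints. Sclove et al. (1972) show that Stein shrinkage improves on preliminary-test estimators, but their risk is unconditional, so a rare selection has little weight in it. We know of no earlier analysis of the minimax risk conditional on an aggregate test.

We show that selection can be free, in the sense that the conditional minimax risk equals the unconditional one exactly. For example, following Wald's test on 16 variants at the genome-wide level $2.5\times10^{-6}$, a simple estimator has conditional risk at most 16 for all effect sizes. The conditional MLE has risk above 43 at the global null.

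The problem is formalized in § 2. General quadratic tests are treated in § 3 and Wald's test in § 4. In § 5 we evaluate the results for gene-level testing, and § 6 discusses their scope. The longer proofs are in the appendices.

## 2 The set-up and the estimation goal

Let $\hat\beta\sim N_m(\beta,\Sigma)$, with $\Sigma$ known and nonsingular. Let $S=\hat\beta'K\hat\beta$ for a positive semidefinite $K\ne0$, and let $s$ be the $1-t_1$ quantile of $S$ under $\beta=0$. We estimate $\beta$ on the event $A=\{S>s\}$, with loss $(\delta-\beta)'\Sigma^{-1}(\delta-\beta)$.

Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $K\Sigma$, and scale $K$ so that $\lambda_1=1$. After whitening and rotating, the problem is
$$X=\theta+Z,\qquad Z\sim N_m(0,I),\qquad S=X'\Lambda X,\qquad \Lambda=\operatorname{diag}(\lambda_i).$$
The conditional risk and the conditional minimax risk are
$$R(\theta,\delta)=E_\theta\big(|\delta(X)-\theta|^2\mid A\big),\qquad R^*=\inf_\delta\sup_\theta R(\theta,\delta).$$
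Without selection the minimax risk is $m$. We call selection *free* if $R^*=m$. Throughout,
$$L=\log(1/t_1),\qquad \kappa=\sum_i\lambda_i,\qquad d=\sum_i\sqrt{\lambda_i},\qquad H=1/E_0(1/S).$$

**Example 2.1.** *Linear regression.* With normal errors of known variance, the loss is the standardized in-sample prediction error. Wald's test has $K=\Sigma^{-1}$, so $\Lambda=I$, $d=m$ and, for $m\ge3$, $H=m-2$. For the variance component test SKAT (Wu et al., 2011), the $\lambda_i$ are the rescaled chi-square weights from which its $p$-value is computed.

Our lower bounds use the fact that selection on $X$ does not alter the posterior when $\theta$ is drawn along with $X$ (Dawid, 1994; Yekutieli, 2012).

**Lemma 2.1.** *For any prior with finite second moments, $R^*\ge E\{\operatorname{tr}\operatorname{Var}(\theta\mid X)\mid A\}$. In particular, $R^*\ge m$.*

*Proof.* Under the joint law, $E(|\delta-\theta|^2\mid A)$ is an average of $R(\theta,\delta)$. Since $A$ is determined by $X$, it is minimized by the posterior mean. The prior $N(0,\tau^2I)$ gives $R^*\ge m\tau^2/(1+\tau^2)$ for every $\tau$. ∎

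Our upper bounds use the identity of Stein (1981), with a boundary term. Let $\phi$ be the standard normal density on $\mathbb R^m$, and let $n=\Lambda x/|\Lambda x|$.

**Lemma 2.2.** *If $g$ is continuously differentiable on $\{S\ge s\}$, and $g$ and $\operatorname{div}g$ are bounded there, then*
$$P_\theta(A)\{R(\theta,X-g)-m\}=E_\theta\big(|g|^2-2\operatorname{div}g;\,A\big)+\int_{S=s}(x-\theta-2g)'n\;\phi(x-\theta),$$
*where the integral is with respect to surface measure.*

*Proof.* Apply the divergence theorem on $A$, whose outward normal is $-n$, to $(x-\theta-2g)\phi(x-\theta)$. ∎

## 3 Minimax estimation following a quadratic test

### 3.1 An estimator based on the acceptance region

Suppose that $K$ has rank at least three, and let $D(t)=\prod_i(1+t\lambda_i)^{-1/2}$. For $x\in A$, let $\xi>0$ solve
$$\sum_i\frac{\lambda_ix_i^2}{1+\xi\lambda_i}=s,$$
and put $\zeta=(I+\xi\Lambda)^{-1}\Lambda x$. Define
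$$\delta_H(x)=x-\frac{4D(\xi)}{u(x)}\,\frac{\zeta}{|\zeta|^2},\qquad u(x)=\int_\xi^\infty D(t)\,dt .$$
The function $u$ is the classical potential of a charged ellipsoid (Kellogg, 1929), here the acceptance region, and $\delta_H=x+2\nabla\log u$.

**Theorem 3.1.** *Suppose that $K$ has rank at least three, and let $f_\theta$ be the density of $S$. Then, for every $\theta$,*
$$R(\theta,\delta_H)\le m+2(s-4H)\,\frac{f_\theta(s)}{P_\theta(A)},$$
*with equality at $\theta=0$. Hence $\sup_\theta R(\theta,\delta_H)\le m$ if and only if $s\le4H$. In that case selection is free and $\delta_H$ is minimax.*

See Appendix A for the proof. The link between harmonic functions and risk is due to Brown (1971) and Stein (1981). What makes it useful after selection is that the charge density on an ellipsoid is proportional to $x'n$. The correction therefore has the same shape as the boundary term in Lemma 2.2.

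**Corollary 3.1.** *Following Wald's test with $m\ge3$, the estimator $\{1-2(m-2)/S\}\hat\beta$ has conditional risk at most $m$ for all $\beta$ if and only if $s\le4(m-2)$.*

*Proof.* Here $1+\xi=S/s$, $\zeta=x/(1+\xi)$ and $D(\xi)/u=(m-2)/\{2(1+\xi)\}$. ∎

This is twice the James–Stein correction. Without selection its risk is exactly $m$, so it offers no gain there.

### 3.2 The effective dimension

The condition $s\le 4H$ is not necessary for selection to be free. The next theorem identifies the relevant quantity up to constants. It uses a second estimator, from a class considered by Stein (1981):
$$\delta_d=X-\frac{d-2}{S}\,\Lambda^{1/2}X .$$

**Theorem 3.2.** *There are universal constants $0<c<C$ such that, for all $m$, $\Sigma$, $K$ and $t_1\le1/2$:*

1. *If $L\le cd$, then $R^*=m$, and one of $\delta_H$ and $\delta_d$ is minimax.*
2. *If $L\ge Cd$, then $R^*\ge m+cL$.*
3. *In all cases $R^*\le m+CL$.*

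See Appendix B for the proof. A test can thus spend a number of nats proportional to $d$ at no cost in minimax risk.

**Example 3.1.** *One dominant weight.* Let $\lambda_2=\dots=\lambda_m=1/m$. The rank is $m$, the trace $\kappa$ is below 2, and $d$ is of order $\sqrt m$. Selection is free for $L$ up to order $\sqrt m$, and not beyond. So neither the rank nor the trace, which governs shrinkage under weighted loss (Bock, 1975), gives the right threshold.

## 4 Minimax estimation following Wald's test

### 4.1 The critical threshold

When $s/m\to\sigma>1$ and selection is rare, the overshoot of $S$ above $s$ is approximately exponential. Its rate carries the information about how much to shrink. This leads to the problem of estimating a rate $r\in(0,k]$ from one observation with density $e_r(y)=re^{-ry}$. For $0<a<k$ and $0<w<1$, define
$$b(a,w)=(k-a)^2\int_0^\infty\frac{w e_a\,(1-w)e_k}{we_a+(1-w)e_k}\,dy-wa-(1-w)k,\qquad v(k)=\sup_{a,w}b(a,w).$$
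The first term of $b$ is the Bayes risk of the prior with masses $w$ and $1-w$ at $a$ and $k$.

**Lemma 4.1.** *The function $v$ is continuous and nondecreasing, and strictly increasing where positive. The equation $v(\sigma^*-1)=1$ has a unique solution, and $6.5<\sigma^*<7$.*

**Theorem 4.1.** *Suppose that selection is by Wald's test, $m\to\infty$ and $s/m\to\sigma\in(1,\infty)$.*

1. *If $\sigma<\sigma^*$, then $R^*=m$ for all sufficiently large $m$.*
2. *If $\sigma\ge\sigma^*$, then*
$$\frac{R^*}{m}\to1+\frac{v(\sigma-1)-1}{\sigma},$$
*which exceeds 1 when $\sigma>\sigma^*$.*

See Appendix C for both proofs. By Cramér's theorem, $L/m\to(\sigma-1-\log\sigma)/2$. The critical value of $\log(1/t_1)/m$ therefore lies between 1.81 and 2.03.

The upper bounds are obtained with estimators of the form
$$\delta_\ell=\Big[1-\frac{p\{1+\ell(Y)\}}{S}\Big]X,\qquad p=m-2,\qquad Y=\frac p2\log\frac Ss, \tag{4.1}$$
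where $\ell$ is a decreasing logistic function. Taking $\ell\equiv0$ gives the James–Stein estimator. Its risk at $\theta=0$ is at least $(s-p)^2/s$, which eventually exceeds $m$ if $\sigma>(3+\sqrt5)/2$. Taking $\ell\equiv1$ gives $\delta_H$, which is minimax up to $s=4p$. To reach $\sigma^*$, the estimator shrinks hardest when the test is only just significant.

### 4.2 The conditional MLE

HMC showed that following Wald's test the conditional MLE is $\tilde\beta=\tilde\lambda\hat\beta$ for some $\tilde\lambda\in[0,1]$. They explained its similarity to $\hat\beta$ for large $m$ by noting that the selection term in the log-likelihood is at most $\log(1/t_1)$. In fact the similarity holds however small $t_1$ is.

**Theorem 4.2.** *Following Wald's test with $m\ge2$, for every $t_1\in(0,1)$ and every selected $\hat\beta$,*
$$\tilde\lambda>\frac{m-1}{m+1}.$$
*In particular, the conditional risk of $\tilde\beta$ at $\beta=0$ exceeds $\{(m-1)/(m+1)\}^2s$.*

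See Appendix D for the proof. For $1<\sigma<\sigma^*$, the maximal risk of the conditional MLE is thus asymptotically at least $\sigma$ times the minimax risk.

## 5 Application to gene-level testing

Table 1 evaluates Corollary 3.1 and Theorem 4.2 at $s=4(m-2)$. The entries come from the formulas, with no simulation or large-$m$ approximation.

| $m$ | $s$ | level $t_1$ | maximal risk of $\delta_H$ | risk of the conditional MLE at $\beta=0$ |
|---|---|---|---|---|
| 10 | 32 | $4.0\times10^{-4}$ | 10 | $>21.4$ |
| 16 | 56 | $2.4\times10^{-6}$ | 16 | $>43.5$ |
| 20 | 72 | $8.6\times10^{-8}$ | 20 | $>58.9$ |
| 32 | 120 | $4.2\times10^{-12}$ | 32 | $>105.8$ |

*Table 1. Selection by Wald's test. In each row selection is free at the listed level and at every larger level.*

The Bonferroni level for 20,000 genes is $2.5\times10^{-6}$, which is covered at $m=16$. In the simulation of HMC with $m=20$ and $t_1=0.001$, we have $s\approx45.3$. There the conditional MLE has risk above 37 at the global null, while $\delta_H$ has risk at most 20 everywhere.

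## 6 Discussion

Whether selection costs anything in minimax risk is decided by comparing $\log(1/t_1)$ with $d$. When it is free, the minimax estimators given here need only $\hat\beta$, $\Sigma$, $K$ and the threshold.

The guarantee concerns the worst-case total error in the group. It says nothing about a single coordinate, and it does not say that the pointwise gains of unconditional shrinkage survive selection. We assumed normality and a known covariance. The constants in Theorem 3.2 are not optimized, and we have found the sharp threshold only for Wald's test as $m\to\infty$.

## Appendix A. Proof of Theorem 3.1

Let $M=(I+\xi\Lambda)^{-1}\Lambda$, so that $\zeta=Mx$. Implicit differentiation gives
$$\nabla\xi=2\zeta/|\zeta|^2,\qquad \partial_j\zeta_i=M_{ij}-(M\zeta)_i\,\partial_j\xi .$$
Hence $\operatorname{div}\zeta=\operatorname{tr}M-2\zeta'M\zeta/|\zeta|^2$ and $\zeta'\nabla|\zeta|^2=-2\zeta'M\zeta$. It follows that $\Delta\xi=2\operatorname{tr}M/|\zeta|^2$. Since $D'(\xi)=-D(\xi)\operatorname{tr}M/2$,
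$$\Delta u=-D'(\xi)|\nabla\xi|^2-D(\xi)\Delta\xi=0 .$$
So $g=-2\nabla\log u$ satisfies $|g|^2=2\operatorname{div}g$. It is bounded, because $D(\xi)/u=O\{1/(1+\xi)\}$ and $|\zeta|^2\ge s\lambda_q/(1+\xi)$, where $q$ is the rank.

On $\{S=s\}$ we have $\xi=0$ and $\zeta=\Lambda x$. Since $D(t)=E_0e^{-tS/2}$, we also have $u=2/H$ there. Thus
$$(x-2g)'n=(s-4H)/|\Lambda x| .$$
By the coarea formula, $\int_{S=s}\phi(x-\theta)/|\Lambda x|=2f_\theta(s)$. Lemma 2.2 now gives
$$P_\theta(A)\{R(\theta,\delta_H)-m\}=2(s-4H)f_\theta(s)-\sum_i\int_{S=s}\frac{\lambda_i\theta_ix_i}{|\Lambda x|}\,\phi(x-\theta).$$
Each integral in the sum is nonnegative: symmetrize under $x_i\mapsto-x_i$ and use $\theta_ix_i\sinh(\theta_ix_i)\ge0$. The sum vanishes at $\theta=0$. Minimaxity follows from Lemma 2.1. ∎

## Appendix B. Proof of Theorem 3.2

Here $c$ and $C$ denote positive universal constants that may change from line to line. Note that $1\le\kappa\le d$ and $L\ge\log2$.

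### B.1 Preliminary bounds

By Anderson (1955), translating a symmetric convex set cannot increase its standard normal measure, so $P_\theta(A)\ge t_1$. Jensen's inequality then gives, for any random variable $W$,
$$E_\theta(W\mid A)\le\log E_\theta e^W+L. \tag{B.1}$$
For diagonal $0\le M\le I$ we have $\log Ee^{Z'MZ/4}\le\operatorname{tr}M/2$. Therefore
$$E_\theta(Z'MZ\mid A)\le2\operatorname{tr}M+4L. \tag{B.2}$$

Bernoulli's inequality gives $D(t)\le(1+t)^{-\kappa/2}$. We claim that
$$s\le2\kappa+4L,\qquad s\ge0.45,\qquad \kappa+L\le Cs,\qquad H\ge\kappa-2\ \text{ if }\kappa>2. \tag{B.3}$$
The first bound is (B.2) at $\theta=0$. The second holds because $s$ is at least the median of $\chi^2_1$. The third follows from the second, from $t_1\ge P(Z_1^2>s)\ge ce^{-s}$, and from $1/2\le P_0(S\le s)\le e^{s/2}D(1)$. The last follows from $2/H=\int_0^\infty D$.

**Lemma B.1.** *If $\lambda_2>0$, the density of $U=X_1^2+\lambda_2X_2^2$ satisfies $f_U(t)\le2\lambda_2^{-1/2}P(t<U\le t+1)$ for all $t$ and $\theta$.*

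*Proof.* A noncentral $\chi_1^2$ variable is distributed as a central one plus an independent nonnegative variable. So it suffices to take $\theta=0$ and $t\ge0$. Then
$$f_U(t)=\frac1{2\pi\sqrt{\lambda_2}}\int_0^\pi\exp\{-t(\cos^2\vartheta+\lambda_2^{-1}\sin^2\vartheta)/2\}\,d\vartheta$$
is log-convex, so $f_U(t+t')\ge f_U(t)f_U(t')/f_U(0)$. Integrate over $t'\in[0,1]$, and use $f_U(0)=1/(2\sqrt{\lambda_2})$ and $P(U\le1)\ge1-e^{-1/2}>1/4$. ∎

**Lemma B.2.** *With $\tau^2=\theta'\Lambda\theta$,*
$$R(\theta,X)-m\le\frac{C(d+s)s}{s+\tau^2},\qquad E_\theta(S\mid A)\le C(s+\tau^2).$$

*Proof.* The second bound follows from $S\le2\tau^2+2Z'\Lambda Z$, (B.2) and (B.3).

For the first, suppose that $\lambda_2>0$, and let $V=S-U$. For $i\ge3$, condition on $X_3,\dots,X_m$ and integrate by parts to get
$$E(Z_i^2-1;A)=2E\{\lambda_iZ_iX_i\,f_U(s-V)\}.$$
Put $W=\lambda_2^{-1/2}\sum_{i\ge3}\lambda_iZ_iX_i$. By Lemma B.1,
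$$P_\theta(A)\{R(\theta,X)-m\}\le E(Z_1^2+Z_2^2-2;A)+4E(|W|;\,s<S\le s+1). \tag{B.4}$$
If $K$ has rank one, (B.4) holds with $W=0$ and an independent standard normal $Z_2$. Also $|W|\le Z'\Lambda^{1/2}Z+|N|$, where $N$ is a centred normal variable with variance at most $\tau^2$.

If $\tau^2\le4(s+1)$, apply (B.2) to the quadratic terms and (B.1) to $|N|$. This gives $R(\theta,X)-m\le C(d+L+\tau^2)\le C(d+s)$, as required.

If $\tau^2>4(s+1)$, use $\sqrt S\ge\tau+\theta'\Lambda Z/\tau$. The last term has variance at most 1, so
$$\epsilon=P(S\le s+1)\le\tfrac12e^{-\tau^2/8}.$$
In particular $P_\theta(A)\ge1/2$. The first term in (B.4) equals $E(2-Z_1^2-Z_2^2;A^c)\le2\epsilon$. By Cauchy–Schwarz, the second is at most $4(\sqrt3d+\tau)\sqrt\epsilon$. Hence $R(\theta,X)-m\le Cd/\tau^2$, which suffices because $s\ge0.45$. ∎

### B.2 Parts 1 and 3

Suppose that $d\ge4$, and let $g=(d-2)\Lambda^{1/2}x/S$. Then $|g|^2=(d-2)^2/S$ and $g'n\ge0$. Also
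$$\operatorname{div}g=\frac{d-2}{S}\Big(d-\frac{2x'\Lambda^{3/2}x}{S}\Big)\ge\frac{(d-2)^2}{S}.$$
Apply Lemma 2.2 to $g$ and to the zero function, and then use Jensen's inequality and Lemma B.2:
$$R(\theta,\delta_d)-m\le R(\theta,X)-m-(d-2)^2E_\theta(1/S\mid A)\le\frac{C(d+s)s-cd^2}{s+\tau^2}.$$
Hence there is a universal $c_0\le0.1$ such that $\delta_d$ is minimax whenever $s\le c_0d$. This condition itself forces $d\ge4$.

Now let $L\le c_0d/20$. If $\kappa\ge2L+4$, then (B.3) gives $s\le4(\kappa-2)\le4H$, and Theorem 3.1 applies. Otherwise $s<8L+8\le20L\le c_0d$, and $\delta_d$ is minimax. This proves part 1.

If $L>c_0d/20$, Lemma B.2 and (B.3) give $R^*-m\le C(d+s)\le CL$. This proves part 3.

### B.3 Part 2

Let $B$ be diagonal and positive definite, and let $\eta>0$ satisfy $B+\eta\Lambda\le I$. Consider a mixture of the priors
$$N(0,B^{-1}-I)\qquad\text{and}\qquad N\big(0,(B+\eta\Lambda)^{-1}-I\big).$$
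Under the two components, $X$ is centred normal with precision $B$ and $B+\eta\Lambda$. The posterior probability $\varpi$ of the second component therefore has odds proportional to $e^{-\eta S/2}$. The two posterior means differ by $\eta\Lambda X$, so
$$\operatorname{tr}\operatorname{Var}(\theta\mid X)=m-\operatorname{tr}B-\varpi\eta\kappa+\varpi(1-\varpi)\eta^2|\Lambda X|^2. \tag{B.5}$$

Take $\eta=1/2$ and $B_{11}=1/4$. For $i\ge2$, take $B_{ii}=\sqrt{\lambda_i}/2$ if $\lambda_i>0$, and $B_{ii}=1/(4m)$ otherwise. The square-root allocation is that of Pinsker (1980). Then $\operatorname{tr}B+\eta\kappa\le d$.

Choose the mixture weights so that the odds equal $\omega=e^{-(S-s)/4}$. Write $P_B$ for the law $N(0,B^{-1})$. The marginal density of $X$ relative to $P_B$ is proportional to $1+\omega$, and $\omega\le1$ on $A$. So Lemma 2.1 gives
$$R^*\ge m-d+\tfrac1{16}E_B(\omega X_1^2\mid A).$$

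Under $P_B$ we may write $X_1^2=4N_1^2$ and $S=X_1^2+V$, where $V=\sum_{i\ge2}2\sqrt{\lambda_i}N_i^2$ and the $N_i$ are independent standard normal variables. On $A\cap\{V\le s/2\}$ we have $X_1^2\ge s/2$. The density of $X_1^2$ is proportional to $t^{-1/2}e^{-t/8}$. So, given $A$ and a value $V\le s/2$, the overshoot $S-s$ is stochastically smaller than an exponential variable with mean 8. The conditional mean of $\omega$ is then at least $1/3$, and
$$E_B(\omega X_1^2\mid A)\ge\frac s6\,P_B(V\le s/2\mid A).$$

Using $P(4N_1^2>t)\le e^{-t/8}$ and $1-3y/4\ge4^{-y}$ on $[0,1]$,
$$P_B(V>s/2,\,A)\le E_Be^{-(s-V)/8+(V-s/2)/16}=e^{-5s/32}\prod_{i\ge2}\big(1-\tfrac34\sqrt{\lambda_i}\big)^{-1/2}\le2^de^{-5s/32}.$$
On the other hand, $P_B(A)\ge P(4N_1^2>s)\ge cs^{-1/2}e^{-s/8}$. So for $s\ge Cd$ we have $P_B(V\le s/2\mid A)\ge1/2$, and
$$R^*-m\ge s/192-d\ge s/384 .$$
Since $s\ge cL$ by (B.3), part 2 follows. ∎

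## Appendix C. Proofs of Lemma 4.1 and Theorem 4.1

For a bounded function $\ell$, put
$$\rho_\ell(r)=\int_0^\infty\{\ell(y)-r\}^2e_r(y)\,dy-r.$$
Since the posterior mean minimizes the Bayes risk,
$$b(a,w)\le w\rho_\ell(a)+(1-w)\rho_\ell(k), \tag{C.1}$$
with equality when $\ell$ is the posterior mean.

### C.1 Proof of Lemma 4.1

Write $a=qk$ and rescale $y$. Then $v(k)/k$ is a supremum over $(q,w)$ of affine functions of $k$ with slopes in $[0,1/4]$. It is nonnegative, as is seen by letting $q\to0$ and $w\to1$. This gives the continuity and monotonicity claims. It remains to show that $v(5.5)<1<v(6)$.

For $\ell(y)=0.6+4e^{-3y}$, direct integration gives
$$\rho_\ell(r)-1=\frac{N(r)}{(r+3)(r+6)},\qquad N(r)=r^4-1.2r^3-29.64r^2+31.44r-11.52 .$$
On $[0,1.2]$, the first two terms of $N$ have a nonpositive sum, and the remaining quadratic is negative because its discriminant is. On $[1.2,5.5]$, the function $N(r)/r^2$ is convex and is negative at both ends, with $N(5.5)=-19.7975$. Thus $N<0$ on $[0,5.5]$, and (C.1) gives $v(5.5)<1$.

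For $k=6$, $a=2/3$ and $w=3/4$, substitute $t=e^{-6y}$ and use $t^{8/9}\le t+1/20$:
$$b=\frac{64}9\int_0^1\frac{dt}{1+3t^{8/9}}-2\ge\frac{64}{27}\log\frac{83}{23}-2>1.04 .\qquad∎$$

### C.2 A two-point prior is least favourable

The following sign-change argument is in the spirit of Casella and Strawderman (1981).

**Lemma C.1.** *If $v=v(k)>0$, then $b$ has a maximizer $(a,w)$. The corresponding posterior mean $\ell$ satisfies $\rho_\ell\le v$ on $(0,k]$. Moreover, $\ell^2-2\ell'$ is bounded and tends to $a^2<v$ as $y\to\infty$.*

*Proof.* The first term of $b$ tends to zero at the boundary of $(0,k)\times(0,1)$, so the supremum is attained in the interior. Fix $\ell$ as the posterior mean at the maximizer. The two sides of (C.1) are smooth in $(a,w)$ and touch at the maximizer, so both have zero gradient there. Hence
$$\rho_\ell(a)=\rho_\ell(k)=v,\qquad\rho_\ell'(a)=0 .$$

The function $\ell$ takes values in $(a,k)$, satisfies $\ell'=-(\ell-a)(k-\ell)$, and decreases to $a$. Integration by parts gives
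$$\rho_\ell(r)=\int_0^\infty(\ell^2-2\ell')e_r\,dy+r\{r-1-2\ell(0)\}. \tag{C.2}$$
Let $F(r)=\{\rho_\ell(r)-v\}/r$ and $G=\ell^2-2\ell'-v$. Then
$$F''(r)=\int_0^\infty y^2G(y)e^{-ry}dy .$$
The polynomial $z^2+2(z-a)(k-z)$ is strictly increasing on $[a,k]$, so $G$ is strictly decreasing.

Since $F(a)=F'(a)=F(k)=0$, Rolle's theorem gives $r_0\in(a,k)$ with $F''(r_0)=0$. So $G$ changes sign at some $y_0>0$, and its limit $a^2-v$ is negative. As $(y_0-y)G(y)\ge0$, the function $e^{ry_0}F''(r)$ is increasing. Thus $F$ is concave on $(0,r_0]$ and convex on $[r_0,k]$. On the first interval $F\le0$, by the tangent at $a$. On the second $F\le0$, because this holds at both ends. ∎

### C.3 The overshoot

Let $T$ have density proportional to $t^{\nu/2-1}e^{-\alpha t/2}$. Given $T>s$, the variable $Y=(p/2)\log(T/s)$ has density proportional to $e^{-ry}\chi(y)$ on $y>0$, where
$$r=\frac{\alpha s-\nu}{p},\qquad\chi(y)=\exp\Big\{-\frac{\alpha s}2\Big(e^{2y/p}-1-\frac{2y}p\Big)\Big\}. \tag{C.3}$$
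The function $\chi$ is decreasing and at most 1. For fixed $\alpha$ it tends to 1 pointwise as $m\to\infty$. Two consequences hold along any sequence of values of $\nu$.

(a) If $r\to r_\infty\in(0,\infty)$, the density converges to $e_{r_\infty}$ pointwise on $[0,\infty)$ and in $L^1$, by dominated convergence.

(b) If $r\to r_\infty\in[-\infty,0]$, then $Y\to\infty$ in probability. Indeed, for any $y_1>y_0>0$,
$$P(Y\le y_0\mid T>s)\le\frac{\int_0^{y_0}e^{-ry}dy}{\chi(y_1)\int_0^{y_1}e^{-ry}dy}\le\frac{y_0}{y_1}+o(1).$$

### C.4 The lower bound in Theorem 4.1

Let $k=\sigma-1$, fix $(a,w)$, and put $\alpha=(1+a)/\sigma<1$. Use the mixture of § B.3 with $B=\alpha I$ and $\eta=1-\alpha$. Choose its weights so that the two components have probabilities $w$ and $1-w$ given $A$. Lemma 2.1 and (B.5) give
$$R^*\ge m-m(w\alpha+1-w)+(1-\alpha)^2s\int_0^\infty\frac{wh_0\,(1-w)h_1}{wh_0+(1-w)h_1}\,dy,$$
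where $h_0$ and $h_1$ are the densities of $Y$ given $A$ under the two components. By (a) with $\nu=m$, they converge to $e_a$ and $e_k$. Fatou's lemma yields
$$\liminf R^*/m\ge1+\{b(a,w)-1\}/\sigma .$$
Now take the supremum over $(a,w)$.

### C.5 The upper bound in Theorem 4.1

Following James and Stein (1961), represent $S$ as $\chi^2_{m+J}$, where $J/2$ is Poisson with mean $|\theta|^2/2$. For functions $h$ of polynomial growth,
$$E\{h(S)\,\theta'X\}=E\{Jh(S)\},\qquad|\theta|^2Eh(S)=E\{J(p+J)h(S)/S\}. \tag{C.4}$$
The first identity follows by differentiating $E_{t\theta}h(S)$ at $t=1$. The second follows from $jP(J=j)=|\theta|^2P(J=j-2)$ and
$$E\{h(\chi^2_{\nu+2})/\chi^2_{\nu+2}\}=Eh(\chi^2_\nu)/\nu. \tag{C.5}$$
So an estimator $\delta=\psi(S)X/S$ has
$$R(\theta,\delta)-m=E\Big[\frac{\{\psi(S)-J\}^2+pJ-mS}{S}\,\Big|\,A\Big].$$

Choose $k>\sigma-1$ with $v=v(k)>0$, take $\ell$ from Lemma C.1, and use the estimator (4.1). Thus $\psi(S)=S-p-p\ell(Y)$. Conditioning on $J$ and applying (C.5),
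$$R(\theta,\delta_\ell)-m=p^2E(\varepsilon_J/S\mid A), \tag{C.6}$$
where, with $\nu=p+j$, $T\sim\chi^2_\nu$ and $Y=(p/2)\log(T/s)$,
$$p^2\varepsilon_j=E\big[\{T-\nu-p\ell(Y)\}^2+pj-mT\mid T>s\big].$$
The expression inside the expectation equals
$$(T-\nu)\{T-\nu-p-2p\ell(Y)\}+p^2\{\ell(Y)^2-1\}-2T .$$
The $\chi^2_\nu$ density $f_\nu$ satisfies $(2tf_\nu)'=(\nu-t)f_\nu$, so
$$E\{(T-\nu)h(T);T>s\}=2sf_\nu(s)h(s)+2E\{Th'(T);T>s\}.$$
Applying this with $h(T)=T-\nu-p-2p\ell(Y)$, we obtain
$$\varepsilon_j=E\{\ell(Y)^2-2\ell'(Y)\mid T>s\}-1+\{r-1-2\ell(0)\}f_Y(0),$$
where $r=(s-\nu)/p$ and $f_Y$ is the density in (C.3) with $\alpha=1$.

Consider any sequence $j=j_m$, and pass to a subsequence on which $r\to r_\infty\in[-\infty,\sigma-1]$. If $r_\infty>0$, then (a) and (C.2) give $\varepsilon_j\to\rho_\ell(r_\infty)-1\le v-1$. If $r_\infty\le0$, the last term of $\varepsilon_j$ is eventually nonpositive, and (b) gives $\limsup\varepsilon_j\le a^2-1<v-1$. Therefore
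$$\limsup_{m\to\infty}\ \sup_j\varepsilon_j\le v(k)-1 .$$

If $\sigma<\sigma^*$, choose $k$ so that $0<v(k)<1$. For large $m$ every $\varepsilon_j$ is negative, and (C.6) gives $R(\theta,\delta_\ell)<m$ for all $\theta$. This proves part 1.

If $\sigma\ge\sigma^*$, use $1/S<1/s$ in (C.6) to get $\limsup R^*/m\le1+\{v(k)-1\}/\sigma$. Letting $k\downarrow\sigma-1$ and combining with § C.4 proves part 2. ∎

## Appendix D. Proof of Theorem 4.2

Let $x$ be the observation and $\theta$ the conditional MLE. The conditional model is a regular exponential family whose support has convex hull $\mathbb R^m$. So $E_\theta(X\mid A)=x$, and $\theta\ne0$.

Let $\bar F_\nu$ be the survival function of the chi-square law with $\nu$ degrees of freedom and noncentrality $|\theta|^2$. Put $\gamma=\bar F_{m+2}(s)/\bar F_m(s)$. By symmetry and (C.4), $E_\theta(X\mid A)=\gamma\theta$, so $\tilde\lambda=1/\gamma$.

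Size-biasing $\chi^2_1$ gives $\chi_3^2$. Hence $E_\theta\{(e'X)^2\mid A\}=\gamma$ for every unit vector $e\perp\theta$. Jensen's inequality in the direction of $\theta$ then gives
$$E_\theta(S\mid A)\ge|x|^2+(m-1)\gamma>s+(m-1)\gamma. \tag{D.1}$$

Let $h$ be the hazard rate of $\bar F_{m+2}$. The noncentral chi-square density is log-concave for at least two degrees of freedom (Karlin, 1968; see Yu, 2011, Theorem 1), so $h$ is nondecreasing. The chi-square recurrence gives $\bar F_m=(1-2h)\bar F_{m+2}$. Thus $1/\gamma=1-2h(s)$, and $\bar F_m/\bar F_{m+2}$ is nonincreasing. Consequently
$$E_\theta(S-s\mid A)=\int_s^\infty\frac{\bar F_m(t)}{\bar F_m(s)}dt\le\int_s^\infty\frac{\bar F_{m+2}(t)}{\bar F_{m+2}(s)}dt\le\frac1{h(s)}=\frac{2\gamma}{\gamma-1}.$$
Comparing with (D.1) gives $(m-1)(\gamma-1)<2$, that is, $\tilde\lambda>(m-1)/(m+1)$. At $\beta=0$ the loss is $\tilde\lambda^2S$, which gives the risk bound. ∎
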